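# Heavy-Traffic Optimal Scheduling of Known-Duration Multiserver Jobs under Complete Resource Pooling, without Arrival Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all server needs divide the number of servers, the ServerFilling-SRPT family of policies minimizes heavy-traffic mean response time by looking only at the jobs present. For other server needs, even the meaning of "small job" depends on the arrival rates. The published optimal policy for that case takes those rates as input. Its guarantee also requires bounded durations whose distributions agree across classes up to a prescribed scaling.

We show that arrival statistics are not needed. We introduce PriceFilling-SRPT, a preemptive policy for jobs of known duration. It uses no arrival rates, no duration distributions and no record of departed jobs. We prove that this single policy has asymptotically optimal mean response time in heavy traffic, for arbitrary server needs and more generally for any finite set of packing configurations. The proof assumes Poisson arrivals, complete resource pooling, and durations with a finite moment of some order above two. For bounded durations, we also prove stability at every load below capacity, with or without resource pooling.

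## 1 Introduction

### 1.1 The multiserver-job model

In the multiserver-job (MSJ) model, each job holds a fixed number of the $k$ servers, its *server need*, whenever it runs. A scheduler that aims at low mean response time must favor small jobs while packing the servers well.

Grosof, Scully, Harchol-Balter and Scheller-Wolf [4] achieved both goals when every server need divides $k$. Their policies, ServerFilling-SRPT and DivisorFilling-SRPT, match a resource-pooled server running Shortest Remaining Processing Time (SRPT) in heavy traffic. Like SRPT, each is a fixed rule applied to the jobs in the system. The authors left general server needs as an open problem.

### 1.2 The challenges of general server needs

Without divisibility, two new difficulties appear.

- **The right priority order depends on the arrival rates.** Take $k=7$ with server needs 2 and 3, an example from [16]. If 2-server jobs dominate the load, a running job of either class effectively costs $1/3$ of the system. If 3-server jobs dominate, the costs are $1/4$ and $1/2$. A 2-server job of duration 3 is therefore larger than a 3-server job of duration 2 in the first case, and smaller in the second.
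- **Small jobs need partners.** The smallest jobs present may all belong to a class that cannot use the system efficiently by itself. The scheduler must keep small jobs of the other classes in reserve.

Xie, Scully, Righter and Grosof [16] recently obtained a heavy-traffic optimal policy in this setting, Smallest Equalizing Bucket (SEB). SEB is built from the limiting load vector and the effective costs. Its analysis assumes that durations are bounded away from $0$ and $\infty$, and that cost times duration has the same distribution in every class.

We therefore ask:

> *Can one fixed rule, which sees only the jobs present, be heavy-traffic optimal for general server needs and general duration distributions?*

### 1.3 PriceFilling-SRPT

The answer is yes, under Poisson arrivals, complete resource pooling and a finite moment of order above two. Complete resource pooling, defined in Section 3.1, says that the system has a single bottleneck and that every class uses it.

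PriceFilling-SRPT scans each class from its shortest job upward until it has seen enough work, roughly the square root of the current backlog. The remaining duration at which the scan stops is the class's *cutoff*, and the reciprocal of the cutoff is the class's *price*. The policy runs the feasible configuration of greatest total price, filled with the shortest jobs of each class.

The policy never computes the effective costs. We prove that, with high probability, its prices become nearly proportional to them whenever the backlog is large.

### 1.4 A generalization: arbitrary packing constraints

The proof does not use the assumption that servers are the only resource. We work with an arbitrary finite set of feasible configurations, a model known as the generalized switch. It includes jobs that need several resources and clusters made of several machines.

### 1.5 A proof technique: price descent

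The analysis in [4] rests on *relevant work efficiency*: when enough small jobs are present, all capacity goes to small jobs. With general server needs, no policy can guarantee this in every state. We prove that an approximate version holds with high probability. The key observation is that the prices behave like the iterates of a descent method for a convex function. That function depends on the arrival statistics, but it appears only in the analysis.

### 1.6 Comparison with other policies

| Policy | Packing constraints | Needs arrival statistics | Durations for which heavy-traffic optimal mean response time is proven |
|---|---|---|---|
| MaxWeight [14, 15] | General | No | No such guarantee |
| ServerFilling-SRPT, DivisorFilling-SRPT [4] | Needs divide $k$ | No | $E[D^2(\log D)^+]<\infty$ |
| SEB [16] | General, with pooling | Yes | Bounded, with equal scaled distributions |
| **PriceFilling-SRPT** | General, with pooling | No | $E[D^{2+\gamma}]<\infty$ for some $\gamma>0$ |

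In the divisible setting, [4] has a much smaller additive gap than ours and a slightly weaker moment condition. Our optimality result is asymptotic. We have not optimized its exponents, and we report no simulations.

### 1.7 Summary of contributions and outline

- Section 3 defines the model and PriceFilling-SRPT.
- Section 4 bounds the gap to resource-pooled SRPT and proves heavy-traffic optimality, under the assumptions of Section 1.3.
- Section 5 proves stability at every load below capacity for bounded durations, without assuming pooling.

## 2 Prior work

### 2.1 Single-server-job models

On one server, SRPT minimizes the number of jobs at every time [11]. Its multiserver version has been analyzed by looking back to the last moment at which few small jobs were present [3, 6], an argument that we adapt in Lemma 4.9. We also use the WINE identity of Scully, Grosof and Harchol-Balter [12].

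### 2.2 Multiserver jobs and the generalized switch

MaxWeight is throughput-optimal without knowing arrival rates [15], and it minimizes heavy-traffic workload under resource pooling [14]. For flexible servers, the generalized $c\mu$ rule needs no arrival rates and is heavy-traffic optimal for strictly convex delay costs [7]. Mean response time is a linear cost, which that result does not cover. Policies for linear costs typically use safety stocks or cost functions designed around the known bottleneck [1, 8]. Markovian service rate policies [2] have response time bounds and are computed from the arrival rates. None of these policies uses individual durations to favor short jobs.

The closest results are [4] and [16]. Our lower bound is the pooled system used in both.

### 2.3 Prices and online optimization

The interpretation of backlogs as Lagrange multipliers is standard in stochastic network optimization, as is admitting work only when it is cheap at the current multipliers [5, 9]. Our cutoff is a version of that admission rule in which rejected jobs stay and are reconsidered. Our potential function is of the kind used to analyze dual averaging [10]. The step from time averages to the current time in Lemma 4.6 is the last-iterate argument of Shamir and Zhang [13].

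## 3 Setting

### 3.1 Multiserver-job Model

There are $d$ job classes and a finite set $\mathcal C\subset\mathbb Z_{\ge0}^d$ of *configurations*. Configuration $c$ serves $c_i$ jobs of class $i$, each at rate 1. The set $\mathcal C$ contains the unit vectors and is closed under decreasing coordinates. Let $k$ be an upper bound on $\sum_i c_i$. In the MSJ model with server needs $k_i$, we have $\mathcal C=\{c:\sum_i c_ik_i\le k\}$.

Jobs arrive in a Poisson process of rate $\lambda$, with i.i.d. class and duration $(I,D)$, where $D>0$. Every class has positive probability. Durations are known on arrival, and preemption and time-sharing are free. The system starts empty. With $N(t)$ the number of jobs present, we define mean response time through Little's law:
$$E[T]=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^tE[N(u)]\,du .$$

Let $\lambda^*$ be the arrival rate at which the vector $\nu_i=\lambda^*E[D\mathbf 1\{I=i\}]$ lies on the boundary of $\operatorname{conv}\mathcal C$. The load is $\rho=\lambda/\lambda^*=1-\varepsilon$. Heavy traffic means $\varepsilon\to0$ with $\mathcal C$ and the law of $(I,D)$ fixed.

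**Definition 3.1.** *Complete resource pooling* (CRP) holds if $\nu$ lies in the relative interior of a facet of $\operatorname{conv}\mathcal C$ whose normal $y$, scaled so that $y\cdot\nu=1$, has all coordinates positive.

When all server needs divide $k$, CRP always holds, with $y_i=k_i/k$. In general $y\cdot c\le1$ for all $c\in\mathcal C$, so $y_i\le1$. We call $c$ *tight* if $y\cdot c=1$.

A job's *size* is $S=y_ID$. If a class-$i$ job $j$ has remaining duration $x_j$, its remaining size is $y_ix_j$. Let $W_r$ be the total remaining size of the jobs whose remaining size is at most $r$. Let $\rho_r=\lambda E[S\mathbf 1\{S\le r\}]$. The WINE identity states that $N=\int_0^\infty W_r\,r^{-2}dr$, with each job contributing exactly 1.

Let SRPT-1 be a unit-speed server running SRPT on the same arrivals, with sizes $S$. Write $N^1$ and $W^1_r$ for its quantities. Every feasible schedule reduces total remaining size at rate at most 1. By [11], every schedule, even one that knows future arrivals, therefore satisfies
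$$N(t)\ge N^1(t)\quad\text{for all }t. \tag{1}$$

The stationary mean number of jobs under SRPT-1 is [4, Section 4.3 and Appendix A]
$$\bar N=\lambda E[T^{\text{SRPT-1}}]=\int_0^\infty\frac{\lambda E[\min(S,r)^2]}{2r^2(1-\rho_r)}\,dr. \tag{2}$$
We also have $E[N^1(t)]\le\bar N$, because a stationary SRPT queue induces a feasible single-server schedule for the jobs arriving after time 0.

### 3.2 PriceFilling-SRPT

At each arrival and completion, PriceFilling-SRPT (PFS) computes
$$V=3+\sum_j\min(x_j,1),\qquad z=\ln V,\qquad R=V^{1/10},\qquad \ell=V^{1/2},\qquad L=\ell z^4,\qquad f=e^{-z^2}.$$
It then proceeds as follows.

1. **Price.** Let $M_i(x)$ be the sum of the *weights* $\min(x_j,R)$ over class-$i$ jobs with $x_j\le x$. The cutoff and price of class $i$ are
$$\theta_i=\min\{x>0:\ M_i(x)\ge L-\ell\ln x\},\qquad p_i=1/\theta_i .$$
2. **Fill.** Choose $c\in\mathcal C$ maximizing $p\cdot c$. *Select* the $c_i$ jobs of least remaining duration in class $i$, or all of them if there are fewer. Break ties by any fixed rule.
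3. **Serve.** Until the next event, give a share $1-f$ of the time to the selected jobs. Give the remaining share $f$ to the oldest job alone.

We call the two shares *main* and *backup* service. Backup service ensures that very long jobs eventually leave. The cap $R$ keeps any one job from moving a price much. The term $\ell\ln x$ makes a price fall gradually as its class runs out of jobs.

In the analysis, the formulas above define $V$ and $p$ at all times, including between events.

**Lemma 3.1.** *At all times, the selected jobs of a class are its shortest jobs. For every $x$, at most $k+1$ jobs of each class have original duration above $x$ and remaining duration at most $x$.*

*Proof.* Selected jobs progress at rate at least $1-f$, and other jobs at rate at most $f<1/2$. This gives the first claim.

For the second claim, ignore the oldest job. No other job present has ever received backup service. Among the jobs in question, consider the last to reach remaining duration $x$. It was selected at that moment, and every unselected job of its class was longer than $x$. So all the jobs in question were selected then, and there are at most $k$ of them. ∎

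**Lemma 3.2.** *Treat $V$ as a free parameter, restricted to values with $N\le e^{z^4}$.*

1. *We have $|\ln p_i|\le z^4$.*
2. *With $V$ fixed, changing $M_i$ by at most $\Delta$ everywhere changes $\ln p_i$ by at most $\Delta/\ell$.*
3. *With the jobs fixed, changing $V$ by a factor $1+s$, for small $s$, changes $\ln p_i$ by $O(|s|z^4)$.*

*Proof.* Clearly $\theta_i\le e^{z^4}$. If $\theta_i<1$, then $N\theta_i\ge M_i(\theta_i)\ge L\ge1$. This proves the first claim.

Multiplying $x$ by $e^{\Delta/\ell}$ lowers $L-\ell\ln x$ by $\Delta$ and does not lower $M_i(x)$. This proves the second claim.

For the third, $\ell$, $L$ and $M_i$ all change by factors $1+O(s)$. Since $0\le L-\ell\ln\theta_i\le2L$, the new cutoff inequality fails at the old cutoff by at most $O(|s|L)$. Argue as for the second claim, and then exchange the two values of $V$. ∎

## 4 PriceFilling-SRPT: Asymptotically Optimal Mean Response Time

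### 4.1 Summary of Results and Proofs

We first bound the gap to SRPT-1, uniformly in time.

**Theorem 4.1.** *In the model of Section 3.1, suppose that CRP holds and that $E[D^{2+\gamma}]<\infty$ for some $\gamma>0$. There are constants $K$ and $\varepsilon_0>0$, depending only on $\mathcal C$ and the law of $(I,D)$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$\sup_{t\ge0}E\big[N^{\mathrm{PFS}}(t)-N^1(t)\big]\le K\,\bar N^{\,1-1/500}.$$

Optimality follows from this bound.

**Theorem 4.2.** *Under the same assumptions,*
$$\lim_{\rho\to1}\frac{E[T^{\mathrm{PFS}}]}{E[T^{\text{SRPT-1}}]}=\lim_{\rho\to1}\frac{E[T^{\mathrm{PFS}}]}{E[T^{\mathrm{OPT}}]}=1,$$
*where $E[T^{\mathrm{OPT}}]$ is the infimum over all policies, including those that know the arrival statistics and all future arrivals.*

Both theorems are proved in Section 4.3.

### 4.2 The Proof Technique: Price Descent

This subsection explains the approach informally and defines the function at its center.

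#### 4.2.1 First attempt: MaxWeight with SRPT inside each class

One could use queue lengths as prices. In heavy traffic, MaxWeight makes its weights proportional to $y$, so it does discover the effective costs. However, it stores them in the lengths of the entire queues. It therefore keeps a long queue even in a class whose jobs are all short.

#### 4.2.2 Second attempt: greedy completion

One could instead maximize $\sum_j1/x_j$ over feasible sets of jobs. This favors short jobs, but a single completion can change the weights drastically. Nothing keeps the chosen configurations tight.

#### 4.2.3 Our approach

PFS uses reciprocal durations as prices, but reads them deep enough in each queue that they move slowly. Let $h(p)=\max_{c\in\mathcal C}p\cdot c$, and define the convex function
$$\Gamma(p)=h(p)-\lambda E[\min(p_ID,1)]=\big(h(p)-p\cdot\nu\big)+\varepsilon\,p\cdot\nu+B(p), \tag{3}$$
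where $B(p)=\lambda E[(p_ID-1)^+]$. All three terms on the right are nonnegative. The functions $\Gamma$ and $B$ are Lipschitz. In the maximum norm, $\|p\|\le\Gamma(p)+\lambda$.

We show that the prices approximately descend $\Gamma$. Under CRP, the first term of (3) vanishes only on multiples of $y$. When $p$ is nearly proportional to $y$, the chosen configuration is tight and the size cutoffs $y_i\theta_i$ nearly agree across classes. This is approximate relevant work efficiency. A small ordering error remains, and we control it with multiplicative intervals, in the spirit of the MIAOW technique of [4].

### 4.3 Proof of Main Results

Below, $K$ is a constant that depends only on $\mathcal C$ and the law of $(I,D)$. It may change between occurrences.

Let $\bar x=1/(\lambda^*+2)$. Fix $x_0\in(0,\bar x)$ so small that every class satisfies either $P(I=i,D\le x_0)=0$ or $P(I=i,\,x_0<D\le\bar x)>0$. Let $r_{\min}=x_0\min_iy_i$.

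The moment assumption gives $1-\rho_r\le\varepsilon+Kr^{-1-\gamma}$. With (2), this yields
$$\int_{r_{\min}}^\infty\frac{dr}{r^2(1-\rho_r)}\le K\bar N,\qquad \bar N\ge\varepsilon^{-\gamma/(1+\gamma)}/K. \tag{4}$$

#### 4.3.1 Scales and typical arrivals

Fix a time $t$ and a *scale* $n\ge n_0:=\bar N^{9/8}$. By (4), we have $\varepsilon\ge n^{-K}$, and we may assume $n$ is large by taking $\varepsilon_0$ small. Define
$$H=H(n)=e^{\ln^3n},\quad \Lambda=\ln^4n,\quad b=n^{1/5},\quad m=n^{3/4},\quad \eta=n^{-1/20},\quad \delta=n^{-1/250}.$$
Note that $H(2n)=H^{1+o(1)}$ and $H(2n)\ge5H$.

Let $a_i(x)=\lambda E[D\mathbf 1\{I=i,D\le x\}]$. The *grid* consists of the sizes $r_{\min}e^{j\delta}\le H$, for $j=0,1,\dots$. We extend the Poisson process to negative times, where arrivals are not admitted and the system is empty.

Arrivals are *$n$-typical* if the following hold within $[t-H(2n),t]$.

- **(A1)** No arrival has duration above $H^{3/4}$.
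- **(A2)** Every interval of length $b$ contains at most $Kb$ arrivals. For all $i$, all $x\in(0,\infty]$ and all $R\in[1/\eta,(2n+3)^{1/10}]$, its class-$i$ arrivals with $D\le x$ satisfy
$$\Big|\sum\min(D,R)-b\,a_i(x)\Big|\le K\eta b.$$
- **(A3)** For every interval of length $s$ and every grid point $r$, the arrivals of size at most $r$ have total size at most
$$\tfrac12(1+\rho_r)s+K\Lambda\big(r+(1-\rho_r)^{-1}\big).$$
For grid points $r<r'$, the arrivals with size in $(r,r']$ have total size at most $2(\rho_{r'}-\rho_r)s+K\Lambda r'$.

**Lemma 4.3.** *Arrivals are $n$-typical with probability at least $1-n^{-3}$.*

The proof is in Appendix A.

Let $\mathcal P(n)$ be the statement that, throughout $[t-H(n),t]$, at most $n$ jobs are present and each has original duration at most $H(n)^{3/4}$. We will deduce $\mathcal P(n)$ from $\mathcal P(2n)$.

**Through Lemma 4.9, we assume that $\mathcal P(2n)$ holds and that arrivals are $n$-typical.** These arguments are deterministic. By (A2), $V$ changes by at most $Kb$ over any interval of length $b$ in $[t-H(2n),t]$.

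We begin by bounding the number of very short jobs.

**Lemma 4.4.** *At any time $u\in[t-4H,t]$, the number of jobs with $x_j\le x_0$ is at most $K(b+Q)$, where $Q=\sum_{x_j\le\bar x}x_j$. In particular, $N(u)\le K(b+V(u))$.*

*Proof.* By Lemma 3.1, at most $K$ of these jobs have original duration above $x_0$. Consider any other, say of class $i$, that has been present during the last $sb$ time units, where $s$ is an integer and $sb\le H$.

Class-$i$ arrivals in that period with duration in $(x_0,\bar x]$ are both younger and longer than this job. They are therefore served only while it is selected, which is for at most $2x_0$ time. By (A2),
$$Q\ge sb\big(a_i(\bar x)-a_i(x_0)-K\eta\big)-K\ge sb/K-K.$$
Since $Q\le2n=o(H)$, the job arrived within the last $K(b+Q)$ time units. Now count arrivals using (A2).

The final claim holds because $Q\le V$ and each job with $x_j>x_0$ contributes at least $x_0$ to $V$. ∎

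#### 4.3.2 Price descent

A *block* is an interval of length $b$ in $[t-5H,t]$. *Freezing at $V^\circ$* means computing $R,\ell,L,M_i$ and $p$ with $V^\circ$ in place of $V$. Freezing is a device of the analysis and does not alter the policy.

**Lemma 4.5 (One block).** *Let $V^\circ\in[\sqrt n,2n+3]$, and suppose $|V-V^\circ|\le n^{-1/10}V^\circ$ throughout a block. Freeze at $V^\circ$. Let $p$ be the frozen price at the end of the block, and let $\Delta M_i$ be the change in $M_i$ across it.*

*(a) Each $M_i(x)$ varies by at most $Kb$ in the block. Every true or frozen price in the block, and every price that determined a configuration used in it, is within a factor $e^{K\eta}$ of $p$ in each coordinate.*

*(b) Let $q$ be a positive vector. Suppose that each class with $p_i>q_i$ either has $q_i\ge1/R$, or has at least $k$ jobs with $x_j\le R$ throughout the block. Then*
$$\sum_i\int_{q_i}^{p_i}\Delta M_i(1/v)\,dv\le b\,\big[\Gamma(q)-\Gamma(p)+K\eta(\|p\|+\|q\|)\big].$$

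*Proof.* (a) Arrivals raise $M_i(x)$ by at most $Kb$, and service lowers it by at most $Kb$. Jobs that have crossed $x$ from above contribute at most $(k+1)R\le Kb$, by Lemma 3.1.

Between consecutive events at most $k+1$ jobs move. So the same bounds extend back to the last decision before the block. We have $b/\ell\le\eta$ and $n^{-1/10}z^4\le\eta$, so Lemma 3.2 gives the claim about prices.

(b) Let $\bar c$ be the average configuration over the block. By (a),
$$p\cdot\bar c\ge h(p)-K\eta\|p\|,\qquad q\cdot\bar c\le h(q). \tag{5}$$
The backup share is at most $\eta$ in the block, and a job's weight falls by no more than the service it receives. So (A2) gives, for all $x$,
$$\Delta M_i(x)\ge b\,(a_i(x)-\bar c_i-K\eta). \tag{6}$$
We use (6) for the classes with $p_i\le q_i$.

Now suppose $p_i>q_i$, and let $x=1/v$ with $q_i\le v\le e^{-K\eta}p_i$. By (a), $x\ge\theta_i$ throughout the block. We claim that class $i$ always has at least $k$ jobs with $x_j\le\min(x,R)$. If $x\le R$, this holds because $M_i(x)\ge L-\ell\ln R>kR$. If $x>R$, then $q_i<1/R$, and it holds by hypothesis.

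Main service therefore lowers $M_i(x)$ at rate $(1-f)c_i$, and only backup service can carry a job across $x$. If $\chi(x)$ counts the crossings of $x$ by unselected jobs, then
$$\Delta M_i(x)\le b\,(a_i(x)-\bar c_i+K\eta)+x\chi(x). \tag{7}$$
Total backup service is at most $\eta b$, so $\int\chi(x)\,dx\le\eta b$. Since $|dv|=dx/x^2$, the last term of (7) contributes at most $\eta bp_i$ to the integral. On the remaining range $e^{-K\eta}p_i\le v\le p_i$, part (a) bounds the error by $K\eta bp_i$.

Finally, $\sum_i\int_0^{p_i}a_i(1/v)\,dv=\lambda E[\min(p_ID,1)]$. Integrating (6) and (7) and applying (5) completes the proof. ∎

To use this lemma, define
$$F_i(v)=M_i(1/v)-L-\ell\ln v,\qquad \Psi(q)=\sum_i\int_{q_i}^{p_i}F_i(v)\,dv .$$
The function $F_i$ is decreasing and changes sign at $p_i$. Thus the upper limits $p_i$ maximize the integrals, and $\Psi\ge0$. It follows that, with frozen parameters, the increase of $\Psi(q)$ over a block is at most the left side of Lemma 4.5(b).

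We first show that $\Gamma(p)$ is small in absolute terms.

**Lemma 4.6.** *If $u\in[t-3H,t]$ and $V(u)\ge m/2$, then $\Gamma(p(u))\le K\eta\ln n$.*

*Proof.* Let $u_j=u-jb$. Let $j^*$ be the largest integer at most $n^2$ such that $V(u_j)\ge\sqrt n$ for all $j\le j^*$. There are two cases. Either $j^*=\lfloor n^2\rfloor$, or else $V(u_{j^*})\le2\sqrt n$ and $j^*b\ge m/K$. In both cases Lemma 4.4 gives
$$N(u_{j^*})\le K\eta\,j^*b. \tag{8}$$

Put $\hat p_i=\max(p_i,\eta)$ and $G_j=\Gamma(\hat p(u_j))$. For $q\in[\eta,2n]^d$, define
$$\hat\Psi_j(q)=\sum_i\int_{q_i}^{\hat p_i}F_i(v)\,dv,$$
evaluated at time $u_j$ with the true parameters. The limits $\hat p_i$ maximize these integrals over $[\eta,\infty)$, so $\hat\Psi_j\ge0$.

Apply Lemma 4.5 to $[u_{j+1},u_j]$, frozen at $V(u_j)$. The hypothesis of part (b) holds because $q_i\ge\eta\ge1/R$. Two corrections are needed.

- Replacing $p$ by $\hat p$ costs at most $K\eta b$, by part (a) and the Lipschitz property of $\Gamma$.
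- The true parameters differ at the two ends of the block. For $v\in[\eta,2n]$ this does not affect $M_i(1/v)$. It changes $L+\ell\ln v$ by at most $KbL/V\le K\eta b$.

Using $\|p\|\le\Gamma(p)+\lambda$, we obtain
$$\hat\Psi_j(q)-\hat\Psi_{j+1}(q)\le b\,\big[(1+K\eta)\Gamma(q)-(1-K\eta)G_j+K\eta\big].$$
Sum over $j<l$, and let $\bar G_l$ be the average of $G_0,\dots,G_{l-1}$. For $1\le l\le j^*$ this gives
$$\bar G_l\le(1+K\eta)\Gamma(q)+K\eta+\frac{2\hat\Psi_l(q)}{lb}. \tag{9}$$

First take $l=j^*$ and $q=(\eta,\dots,\eta)$. Each job contributes at most 1 to $\int M_i(1/v)\,dv$, so $\hat\Psi_{j^*}(q)\le N(u_{j^*})$. By (8) and (9), $\bar G_{j^*}\le K\eta$.

Next take $l<j^*$ and $q=\hat p(u_l)$, so that $\hat\Psi_l(q)=0$. Then (9) gives $G_l\ge\bar G_l-K\eta(1+\bar G_l)$. Hence
$$1+\bar G_{l+1}\ge\Big(1-\frac{K\eta}{l+1}\Big)(1+\bar G_l).$$
Multiplying over $l<j^*\le n^2$ gives $G_0=\bar G_1\le K\eta\ln n$. Finally, $\Gamma(p(u))\le G_0+K\eta$. ∎

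An absolute bound is not enough when the cutoffs are long and the prices are tiny. We need to control the direction of $p$. Define its *level* and *spread* by
$$\alpha=\max_i\frac{p_i}{y_i},\qquad \sigma=1-\frac1\alpha\min_i\frac{p_i}{y_i}.$$

Let $i$ and $j$ attain the maximum and minimum, and let $\mathbf e_i$ denote a unit vector. By CRP, $\nu+(\mathbf e_i/y_i-\mathbf e_j/y_j)/K$ lies in $\operatorname{conv}\mathcal C$. Therefore $h(p)-p\cdot\nu\ge\alpha\sigma/K$. Also $p\cdot\nu\ge\alpha(1-\sigma)$. For $\varepsilon_0$ small enough, (3) now gives
$$\Gamma(p)\ge\varepsilon\alpha+\alpha\sigma/K+B(p),\qquad \Gamma(\beta y)=\varepsilon\beta+B(\beta y)\quad(\beta\ge0). \tag{10}$$

**Lemma 4.7 (Prices align).** *If $u\in[t-2H,t]$ and $V(u)\ge m$, then $p(u)$ has spread at most $\delta/2$.*

*Proof.* Freeze at $V(u)$. Let $X$ be a multiple of $b$ between $Ln^{1/100}$ and $2Ln^{1/100}$, and cut $[u-X,u]$ into blocks. On this interval $V$ varies by at most $KX\le n^{-1/10}V(u)$, so Lemmas 4.5 and 4.6 apply. Together they show that the frozen prices satisfy $\|p\|\le K$ and $\Gamma(p)\le K\eta\ln n$.

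Put $\xi=\sqrt\eta=n^{-1/40}$ and $\zeta=\sqrt{\eta\ln n}$. By (10),
$$B(\alpha y)\le B(p)+K\alpha\sigma\le K\zeta^2.$$
Also $B(\alpha y)\le\lambda\alpha^2E[S^2]$. The geometric mean of these two bounds gives, throughout the interval,
$$B(\alpha y)\le K\zeta\alpha . \tag{11}$$

Start at any block boundary $w_0$, and let $w_1,w_2,\dots$ be the later ones. Write $\alpha_j$ and $\sigma_j$ for the level and spread at $w_j$. Define
$$\beta_j=e^{\xi}\min_{l\le j}\alpha_l,\qquad \Theta_j=\Psi(\beta_jy)/\beta_j\ \text{ evaluated at time }w_j .$$

*Step 1: Lemma 4.5(b) applies on $[w_j,w_{j+1}]$ with $q=\beta_jy$.*

Suppose $p_i(w_{j+1})>\beta_jy_i$. Let $w_l$ attain the minimum defining $\beta_j$, and let $x=e^{-\xi/2}/(\alpha_ly_i)$. At time $w_l$ we have $\theta_i\ge e^{\xi/2}x$, and hence
$$M_i(x)\le L-\ell\ln x-\ell\xi/2 .$$
Throughout the current block, Lemma 4.5(a) gives $\theta_i\le x$, so $M_i(x)\ge L-\ell\ln x$. Thus $M_i(x)$ has grown by at least $\ell\xi/2$ since $w_l$.

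Jobs with $x_j>R$ account for little of this growth. Those that arrived after $w_l$ have total weight at most $K\eta X$, by (A2) and the bound $a_i(\infty)-a_i(R)\le K\eta$. Those that crossed $x$ have total weight at most $(k+1)R$. Both amounts are $o(\ell\xi)$, since $\eta X\le2\ell z^4n^{-1/25}$. So the class-$i$ jobs with $x_j\le R$ have total weight at least $\ell\xi/4>kR$, and there are at least $k$ of them.

*Step 2: a recursion for $\Theta_j$.*

By Lemma 4.5(a), $\beta_j\le e^{2\xi}\alpha_{j+1}$. By (11) and the Lipschitz property, $B(\beta_jy)\le K\zeta\beta_j$. Lemma 4.5(b) and (10) therefore bound the increase of $\Psi(\beta_jy)$ over the block by
$$b\,\alpha_{j+1}\big(K\zeta-\sigma_{j+1}/K\big).$$

At a fixed time, the $i$th term of $\Psi(\beta y)$ is convex and nonnegative in $\beta$, and it vanishes at $\beta=p_i/y_i\le\alpha$. Hence $\Psi(\beta y)/\beta$ is nondecreasing for $\beta\ge\alpha$. If $\beta_{j+1}<\beta_j$, then $\beta_{j+1}\ge\alpha_{j+1}$, so lowering $\beta_j$ to $\beta_{j+1}$ cannot increase this ratio. We conclude that
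$$\Theta_{j+1}\le\Theta_j+b\,\frac{\alpha_{j+1}}{\beta_j}\big(K\zeta-\sigma_{j+1}/K\big). \tag{12}$$

*Step 3: comparing $\Theta$ with the spread.*

Since $-F_i(v)\le2L$ for bounded $v$,
$$\Theta_0\le KL(\sigma_0+\xi). \tag{13}$$
In the other direction, monotonicity of $M_i$ gives $|F_i(v)|\ge\ell|\ln(v/p_i)|$. With $\omega_i=p_i/(\beta_jy_i)$, integration yields
$$\Theta_j\ge\ell\sum_iy_i(\omega_i-1-\ln\omega_i).$$
Consequently, whenever $\Theta_j/\ell$ is below a small constant,
$$\alpha_j\le2\beta_j,\qquad \sigma_j\le K\sqrt{\Theta_j/\ell}. \tag{14}$$

*Step 4: the spread becomes small and stays small.*

First start at $w_0=u-X$, where $\Theta_0\le KL$. Suppose every later spread exceeded a large enough constant times $n^{-1/100}$. Since $\alpha_{j+1}/\beta_j\ge1/2$ and $\zeta=o(n^{-1/100})$, the recursion (12) would make $\Theta$ negative by time $u$. So some block boundary has spread at most $Kn^{-1/100}$.

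Restart the construction at that boundary. By (13), $\Theta_0\le KLn^{-1/100}$. While (14) holds, we have $\alpha_{j+1}\le3\beta_j$, so each block adds at most $K\zeta b$. Since $\zeta X\le Ln^{-1/100}$, induction gives
$$\Theta_j\le KLn^{-1/100}=o(\ell)$$
up to time $u$. By (14), the spread at $u$ is at most $Kz^2n^{-1/200}\le\delta/2$. ∎

#### 4.3.3 Relevant work

Call a time *$r$-crowded* if the jobs of remaining size at most $r$ satisfy $\sum\min(x_j,1)>m$. At any other time, $W_r\le m\max(r,1)$. This is at most $Kmr$ when $r\ge r_{\min}$.

**Corollary 4.8 (Approximate relevant work efficiency).** *Let $r_{\min}\le r\le H$. At every $r$-crowded time in $[t-2H,t]$, the configuration is tight, and all its slots hold jobs of remaining size at most $e^\delta r$.*

*Proof.* Here $V>m$, so the spread is at most $\delta/2$. By Lemma 4.5(a), the prices at the last decision had spread at most $\delta$. A configuration that maximizes $p\cdot c$ for those prices has $y\cdot c\ge1-\delta$. Since $\mathcal C$ is finite and $n$ is large, it is tight.

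Some class has $M_i(r/y_i)\ge m/d\ge2L$, so $\alpha\ge1/r$. Every class therefore has $y_i\theta_i\le e^\delta r$. Moreover,
$$M_i(\theta_i)\ge L-\ell\ln(KH)\ge L/2>kR.$$
So every class has at least $k$ jobs of remaining size at most $e^\delta r$. ∎

Errors of a factor $e^\delta$ in the service order could compound and push the backlog toward ever smaller jobs. The next lemma rules this out. Set
$$J=\lceil n^{1/500}\rceil,\qquad \kappa=\frac{2\ln^3n}{J},\qquad \Delta=(2J+1)\delta\le Kn^{-1/500}.$$

**Lemma 4.9.** *Every job present during $[t-2H,t]$ has original duration at most $H^{3/4}$. Moreover, for $u\in[t-H,t]$, $r\ge r_{\min}$ and $r'=e^\Delta r$,*
$$W_r(u)\le\min\Big\{W^1_{r'}(u)+\frac{K\kappa\Lambda}{1-\rho_{r'}},\ \frac{K\Lambda}{1-\rho_{r'}}\Big\}+Km\min(r,H).$$

*Proof.* Backup service alone clears the jobs present at $t-H(2n)$ within time
$$2n\,H(2n)^{3/4}e^{\ln^2(2n+3)}\le H(2n)/2 .$$
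Together with (A1), this proves the first claim.

At crowded times the backup share is at most $f^*=e^{-\ln^2(m/2)}$. Since $\varepsilon\ge n^{-K}$, we have $2f^*/\delta\le\kappa\varepsilon$.

Let $\bar r$ be a grid point in $[H^{3/4},2H^{3/4}]$. Suppose all of $[u-H/2,u]$ were $\bar r$-crowded. By Corollary 4.8 and (A3), the total work at $u$ would be at most
$$2n\bar r+K\Lambda(\bar r+1/\varepsilon)-\varepsilon H/4+f^*H/2<0.$$
This is impossible. No job exceeds size $\bar r$, so at every threshold the crowded period ending at $u$ has length at most $H/2$.

It suffices to treat $r\le\bar r$, since $W_r(u)$ is constant beyond $\bar r$. Let $r_0$ be the least grid point at least $r$, and let $r_l=e^{l\delta}r_0$ for $l\le2J$. All these sizes are at most $r'\le2r$. Let $\tau_l$ be the length of the $r_l$-crowded period ending at $u$, or 0 if there is none.

The sequences $1+\tau_l$ and $1/(1-\rho_{r_l})$ are nondecreasing, and their product lies in $[1,H^2]$. So for some even $l<2J$, each grows by at most a factor $e^\kappa$ from $l$ to $l+2$. Write $\tau=\tau_l$ and $s=1-\rho_{r_l}$. Then
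$$\tau_{l+2}\le2\tau+1,\qquad \rho_{r_{l+2}}-\rho_{r_l}\le\kappa s . \tag{15}$$

During $(u-\tau,u)$, main service removes at least $(1-f^*)\tau$ work, all from jobs of remaining size at most $r_{l+1}$. We bound the part spent on jobs of original size above $r_l$.

- *Original size in $(r_l,r_{l+2}]$.* Such jobs held at most $Kmr$ work just before time $u-\tau_{l+2}$. By (A3) and (15), at most $K\kappa s\tau+Kmr$ more has arrived since.
- *Original size above $r_{l+2}$.* By Lemma 3.1, at most $K$ such jobs had remaining size at most $r_{l+2}$ at time $u-\tau$. Any other needs at least $\delta r_{l+1}$ backup service before it can be selected, and then absorbs at most $r_{l+1}$ main service. The total is at most $Kr+f^*\tau/\delta$.

Jobs of original size at most $r_l$ held at most $Kmr$ work just before time $u-\tau$. Let $A$ be the total size of such jobs arriving in $[u-\tau,u]$. By Lemma 3.1, jobs of larger original size contribute at most $Kr$ to $W_r(u)$. Balancing work gives
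$$W_r(u)\le A-\tau+K\kappa s\tau+Kmr. \tag{16}$$

By (A3), $A-\tau\le-s\tau/2+K\Lambda/s+Kmr$. Since $\kappa$ is small, (16) implies
$$W_r(u)+s\tau/4\le K\Lambda/s+Kmr.$$
As $s\ge1-\rho_{r'}$, this proves the second bound in the minimum. It also bounds $s\tau$.

For the first bound, substitute this bound on $s\tau$ into (16). Then use $A-\tau\le W^1_{r'}(u)$, which holds because SRPT-1 does at most $\tau$ work in the interval. ∎

#### 4.3.4 Mean response time

*Proof of Theorem 4.1.* Continue to assume $\mathcal P(2n)$ and $n$-typical arrivals, and let $u\in[t-H,t]$.

We first count the jobs with $x_j\le x_0$. If $V(u)\le m$, the quantity $Q$ in Lemma 4.4 is at most $m$. Otherwise Lemma 4.6 gives $\|p\|\le\lambda^*+1$, so every cutoff exceeds $\bar x$, and $Q\le2dL\le m$. In either case there are at most $Km$ such jobs.

Every other job contributes 1 to $\int_{r_{\min}}^\infty W_r\,r^{-2}dr$. Integrating the two bounds of Lemma 4.9, and using WINE and (4), gives
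$$N(u)\le K\Lambda\bar N+Km\ln^3n, \tag{17}$$
$$N(u)\le e^\Delta N^1(u)+K\kappa\Lambda\bar N+Km\ln^3n. \tag{18}$$
Since $\bar N\le n^{8/9}$, the right side of (17) is at most $n$. Together with the first claim of Lemma 4.9, this proves $\mathcal P(n)$.

Now let $n_j=2^jn_0$. Let $j_0$ be the least index such that arrivals are $n_j$-typical for all $j\ge j_0$. By Lemma 4.3, $j_0$ is almost surely finite, and $P(j_0=j)\le n_{j-1}^{-3}$ for $j\ge1$.

Only finitely many jobs arrive in $[0,t]$, so $\mathcal P(n_j)$ holds for all large $j$. Downward induction then gives $\mathcal P(n_j)$ for all $j\ge j_0$. Therefore
$$E\big[N(t)\mathbf 1\{j_0\ge1\}\big]\le\sum_{j\ge1}n_j\,n_{j-1}^{-3}\le1.$$
On $\{j_0=0\}$, the bound (18) holds with $n=n_0$ and $u=t$. Using $E[N^1(t)]\le\bar N$, we find
$$E[N(t)-N^1(t)]\le K\big(n_0^{-1/500}\bar N+n_0^{3/4}\big)\ln^7n_0\le K\bar N^{1-1/500}.$$
No constant depends on $t$. ∎

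*Proof of Theorem 4.2.* By (1) and Theorem 4.1,
$$\bar N\le\lambda E[T^{\mathrm{OPT}}]\le\lambda E[T^{\mathrm{PFS}}]\le\bar N+K\bar N^{1-1/500}.$$
By (4), $\bar N\to\infty$ as $\rho\to1$. ∎

## 5 PriceFilling-SRPT: Stability at All Loads for Bounded Durations

Lemmas 4.4–4.6 use neither resource pooling nor heavy traffic. For bounded durations, they suffice to prove stability.

**Theorem 5.1.** *In the model of Section 3.1, suppose $D$ is bounded. For every $\rho<1$, with or without CRP, $\sup_tE[N^{\mathrm{PFS}}(t)]<\infty$.*

*Proof.* Fix $\rho$, allow constants to depend on it, and drop (A3) from the definition of typical arrivals. Let $D\le D_{\max}$. Assume $\mathcal P(2n)$ and $n$-typical arrivals, and let $u\in[t-H,t]$.

Suppose $V(u)\ge m$. Then some class has $M_i(D_{\max})\ge(m-3)/d\ge2L$, so $p_i\ge1/D_{\max}$. By (3), $\Gamma(p(u))\ge\varepsilon\nu_i/D_{\max}$. This contradicts Lemma 4.6 once $n$ exceeds a constant.

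Hence $V(u)<m$, and Lemma 4.4 gives $N(u)\le Km\le n$. So $\mathcal P(n)$ holds for all $n$ above some constant $n_0$. The downward induction in the proof of Theorem 4.1 now gives $E[N(t)]\le n_0+1$. ∎

## 6 Conclusion

We have introduced PriceFilling-SRPT, which schedules known-duration jobs under arbitrary finite packing constraints using only the jobs present. Under Poisson arrivals, complete resource pooling and a finite moment of order above two, it matches resource-pooled SRPT in heavy traffic. In this regime, knowing the arrival statistics, or even the future, gives no first-order advantage. The short end of the queue already carries the information that the scheduler needs.

Several questions remain. We have not proved stability for unbounded durations at moderate load or without pooling, and we have not treated facets with a zero cost $y_i$. Our gap to SRPT-1 is polynomial in $1/(1-\rho)$, whereas the gap in [4] is logarithmic. It would be interesting to know whether a rule of this kind can achieve a logarithmic gap.

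## A Proof of Lemma 4.3 (Typical arrivals)

By Markov's inequality, (A1) fails with probability at most $\lambda H(2n)E[D^2]H^{-3/2}=o(n^{-3})$.

For the other conditions we use Bernstein's inequality for Poisson sums. Let $0\le\phi(I,D)\le\phi_{\max}$, and let $Z$ be the sum of $\phi$ over the arrivals in an interval of length $s$. With $v=\lambda sE[\phi^2]$,
$$P\big(|Z-E[Z]|>\sqrt{2v\Lambda}+\phi_{\max}\Lambda\big)\le2e^{-\Lambda}.$$

We apply this to polynomially many functions $\phi$, on all $O(H(2n)^2)$ intervals with integer endpoints that lie within distance 1 of the window. Since $\Lambda=\ln^4n$, the total failure probability is $o(n^{-3})$. Other intervals are handled by rounding their endpoints inward or outward, which changes $E[Z]$ by at most $K$.

**Condition (A2).** For each class, choose $O(1/\eta)$ points in $(0,1/\eta]$, including $1/\eta$, so that $a_i$ increases by at most $\eta$ on each open gap. Use the following functions:

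- the constant 1;
- $\min(D,(2n+3)^{1/10})\,\mathbf 1\{D>1/\eta\}$;
- $D\mathbf 1\{I=i,D\le x\}$ and $D\mathbf 1\{I=i,D<x\}$, for each chosen point $x$.

On intervals of length $b+O(1)$, every deviation is at most $Kn^{1/10}\Lambda\le\eta b$. The first function gives the bound on the number of arrivals. By monotonicity, the third family gives (A2) for all $x\le1/\eta$. Since $E[D\mathbf 1\{D>1/\eta\}]\le\eta E[D^2]$, the second function extends it to larger $x$ and to every allowed $R$.

**Condition (A3).** For $\phi=S\mathbf 1\{S\le r\}$ we have $v\le Ks$, and so
$$\sqrt{2v\Lambda}\le\tfrac12(1-\rho_r)s+\frac{K\Lambda}{1-\rho_r}.$$
For $\phi=S\mathbf 1\{r<S\le r'\}$ we have $v\le r'E[Z]$, and so $\sqrt{2v\Lambda}\le E[Z]+r'\Lambda$. These are the two required bounds. The rounding errors are absorbed because every grid point is at least $r_{\min}$. ∎
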